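# Horizon-free guarantees of MPPI with terminated rollouts: safety, average cost and a critical temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model predictive path integral (MPPI) control with a fixed prior that is independent across time. A rollout is stopped when it leaves a bounded safe set and is charged a penalty $c$ for each remaining step. The dynamics and the cost may be nonlinear, nonconvex and piecewise analytic. We assume a rank condition and that the safe set can be left from each of its states. We also assume that the cycles of mean cost below $c$ are mutually reachable and include one with a controllable linearization.

With $M$ samples and a horizon $N\ge C_0\log M$, typically every rollout fails. We prove that the closed loop at temperature $\lambda$ nevertheless stays safe for $T$ steps with probability at least $1-CT(\lambda+M^{-1+\eta})$. This holds for every $\eta\in(0,1)$, on every compact set of states that can be steered to such a cycle, and **$C$ does not depend on the horizon**. With high probability the mean cost over long time windows is below $c$. Examples show that the term $\lambda$ and the exponent $1$ are optimal. We also identify the large-sample limit of the controller in this regime. Below a critical temperature determined by $c$, it remains random and its mean does not depend on $\lambda$.

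## 1 Introduction

Model predictive control chooses each input by optimizing a prediction. MPPI replaces the optimizer by simulation: it draws $M$ input sequences of length $N$ and averages them with weights that decay exponentially in their cost (Williams et al., 2018). It needs no derivatives, so a state constraint can be handled by penalizing the rollouts that violate it. The basic design question is how many samples the closed loop needs. The survey of Honda (2026) lists the a priori estimation of the sample size as open.

Finite-sample results follow two lines.

(1) The first compares MPPI with its infinite-sample limit at a fixed horizon. Yoon et al. (2022) and Fiedler and Borghi (2026) bound the sampling error. Yoon and Kim (2026a,b) deduce practical stability. For linear-quadratic problems, Yan (2027) bounds an exit probability by $O(T/M)$. The starting point of this paper is Lei, Nešić and Pu (2026), who prove semi-global practical recurrence for Lipschitz systems with a unique finite-horizon minimizer. They choose first $N$, then $\lambda$, and then $M$ of order $\exp(C_N^2/\lambda^2)$, where $C_N$ bounds the cost. In all of these results the sample requirement depends on the horizon.

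(2) The second line shows that good rollouts are exponentially rare in $N$. Pan et al. (2026) prove this for unstable linear systems, and Beaudin et al. (2026) for priors that are independent across time. The proposed remedies change the sampler, through feedback, horizon splitting or resampling (see also Yin et al., 2025).

Neither line decides whether the closed loop needs good rollouts, or an accurate estimate of the infinite-sample input. We show that it needs neither when failed rollouts are terminated. If all rollouts fail, the weights clearly stop depending on $N$. The difficulty is to show that a controller whose rollouts survive only $O(\log M)$ steps can keep the plant safe for almost $M$ steps. Under Assumptions 1–3 below, and for $N\ge C_0\log M$, the contributions are as follows.

1. The risk per step is $O(\lambda+M^{-1+\eta})$ uniformly in $N$, and the mean cost over long windows is below $c$ (Theorem 4). No terminal set, stabilizing feedback, convex cost or unique minimizer is used. Practical recurrence follows with one sample size for all long horizons and all small temperatures (Corollary 5).
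2. The term $\lambda$ and the exponent $1$ cannot be improved over this class of problems (Proposition 6).
3. The limiting controller is identified (Theorem 3). Below a critical temperature $\lambda_c$, it is a Poisson–Dirichlet average of draws from the Gibbs policy of an average-cost problem at temperature $\lambda_c$.

Several ingredients are classical. The eigenfunction form of the Bellman equation is that of Todorov (2009). The associated change of measure is the Doob transform used for killed Markov chains (Champagnat and Villemonais, 2016). Our tail estimate is of Cramér–Lundberg type; see Karlin and Dembo (1992) for finite chains. Freezing of exponential weights is familiar from the random energy model (Derrida, 1981), and Wang et al. (2026) mention an analogy between MPPI and glassy freezing. The main work here is to make the tail estimate relatively accurate near the edge of the recoverable region, and to carry it through replanning and averaging.

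*Notation.* $\mathrm{Leb}$ is Lebesgue measure and $\mathrm{KL}$ is relative entropy. We write $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbf 1_{\mathcal A}]$. The constants $C<\infty$ and $\theta\in(0,1)$ may change from line to line. They never depend on $M$, $N$ or $\lambda$.

## 2 Problem Setting and Algorithm

### 2.1 System Dynamics and Optimization Problem

The plant is
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U,$$
where $\mathbb U\subset\mathbb R^m$ is compact and convex with nonempty interior. The safe set $\mathbb X\subset\mathbb R^n$ is bounded and open, and need not be convex.

A prediction from $x$ is $y_0=x$, $y_{k+1}=f(y_k,u_k)$. Its exit time is $\tau=\inf\{k\ge1:y_k\notin\mathbb X\}$. Given a stage cost $\ell\ge0$ and a penalty $c>0$, set
$$J_N(x,\mathbf u)=\sum_{k<\min(\tau,N)}\ell(y_k,u_k)+c\,(N-\tau)^++\ell_f(y_N)\mathbf 1_{\{\tau>N\}}.\tag{1}$$
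The terminal cost $\ell_f$ is any finite Borel function. No constant below depends on it.

A trajectory is *admissible* if its inputs lie in the interior of $\mathbb U$ and $y_1,y_2,\dots$ lie in $\mathbb X$. A *cycle* is an admissible trajectory with $y_p=y_0$ for some $p\ge1$. It is *profitable* if its mean stage cost is less than $c$. Let $\mathcal P$ be the set of states on profitable cycles. Let $\mathcal N$ be the set of states in $\mathbb X$ from which an admissible trajectory reaches $\mathcal P$. Both sets are $\sigma$-compact, hence Borel.

**Assumption 1 (Piecewise analytic data and rank condition).** The functions $f$ and $\ell$ are locally Lipschitz. There is a real-analytic $g:\mathbb R^n\to\mathbb R$ with $\partial\mathbb X\subset\{g=0\}$. There are finitely many *modes* $(f^j,\ell^j)$, real-analytic near $\mathbb R^n\times\mathbb U$, such that $(f,\ell)$ equals one mode over each connected component of $\{g\neq0\}$. Moreover, for some $d\ge1$ and every $x\in\mathbb R^n$:

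- (a) no function $g(f^j(x,\cdot))$ vanishes identically on $\mathbb U$;
- (b) for every sequence of $d$ modes, the resulting map $(u_0,\dots,u_{d-1})\mapsto\big(y_d,\sum_{k<d}\ell(y_k,u_k)\big)$ has rank $n+1$ at some point of $\mathbb U^d$.

**Assumption 2 (Escape).** From every state in $\overline{\mathbb X}$, some finite input sequence leads outside $\overline{\mathbb X}$.

**Assumption 3 (Profitable cycles).** Every state of $\mathcal P$ can be steered admissibly to every other. Some profitable cycle avoids $\{g=0\}$ and has $\partial y_p/\partial(u_0,\dots,u_{p-1})$ of rank $n$.

**Remark (Discussion of Assumptions 1–3).** Assumption 1 is an accessibility condition for the state and the accumulated cost. It allows kinks along surfaces in the state space, but it is stronger than Lipschitz continuity. Assumption 2 says that a crash is always possible, which is what makes long safe rollouts exponentially rare. Assumption 3 holds automatically for small $c$ in the regulation problem of Corollary 5. Section 4 verifies all three assumptions, for every $c>0$, for a torque-limited inverted pendulum.

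### 2.2 Finite-Sample MPPI Algorithm

Let $\nu$ be a probability measure on $\mathbb U$ with a positive Lipschitz density, such as a uniform law or a truncated Gaussian. We use the algorithm of Lei, Nešić and Pu (2026), with prior $\nu^{\otimes N}$ and cost (1).

**Algorithm 1.** At each time $t$:

1. Draw $\mathbf u^{(1)},\dots,\mathbf u^{(M)}$ independently from $\nu^{\otimes N}$.
2. Form weights $\omega_i\propto\exp(-J_N(x_t,\mathbf u^{(i)})/\lambda)$ that sum to one.
3. Apply $u_t=\sum_i\omega_iu_0^{(i)}$.

For the analysis, extend each sample to an infinite i.i.d. sequence, and let $\mathbb P_x$ be the law of one rollout from $x$. Define the *reward* and the *score* by
$$r=c-\ell,\qquad R_k=\sum_{j<k}r(y_j,u_j),\qquad R=R_\tau.$$
Fix a closed ball $D\supset\overline{\mathbb X}$. Assumption 2, continuity and compactness give $\theta_0\in(0,1)$ such that
$$\mathbb P_x(\tau>k)\le C\theta_0^k,\qquad x\in D.\tag{2}$$
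Put $C_0=2/\log(1/\theta_0)$. If $N\ge C_0\log M$, then all $M$ rollouts have $\tau\le N$ with probability at least $1-C/M$. On that event $J_N=cN-R$ for each rollout, so $\omega_i\propto e^{R^{(i)}/\lambda}$.

## 3 Main Results

Section 3.1 defines the critical temperature. Section 3.2 describes the best rollouts and the input they produce. Section 3.3 gives the closed-loop guarantee, and Section 3.4 shows that it is sharp. Proofs are in the appendix.

### 3.1 Variational Characterization of the Critical Temperature

For $z\in\mathbb C$, define an operator on the bounded Borel functions on $D$ by
$$K_z\varphi(x)=\int e^{zr(x,u)}\,(\mathbf 1_{\mathbb X}\varphi)(f(x,u))\,\nu(du).$$
Let $\varrho(z)$ be its spectral radius.

**Proposition 1 (Critical temperature).** *Suppose Assumptions 1–3 hold. There is a unique $\alpha>0$ with $\varrho(\alpha)=1$. The equation $K_\alpha h=h$ has a nonzero solution $h\ge0$, unique up to scale. It is Hölder continuous, and $\{x\in\mathbb X:h(x)>0\}=\mathcal N$.*

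*Put $\lambda_c=1/\alpha$. Let $v=-\lambda_c\log h$ on $\mathcal N$ and $v=+\infty$ elsewhere. For $x\in\mathcal N$,*
$$c+v(x)=\min_{Q\ll\nu}\Big\{\mathbb E_{u\sim Q}\big[\ell(x,u)+v(f(x,u))\big]+\lambda_c\,\mathrm{KL}(Q\|\nu)\Big\},\tag{3}$$
*and the minimizer is*
$$\Pi_x(du)=\frac{e^{\alpha r(x,u)}(\mathbf 1_{\mathbb X}h)(f(x,u))}{h(x)}\,\nu(du).$$

Equation (3) is an average-cost Bellman equation. Thus $\lambda_c$ is the temperature at which the regularized cost per step of staying safe equals the penalty.

### 3.2 The Long-Horizon Controller

Let $G_x(s)=\mathbb P_x(R>s)$.

**Proposition 2 (Score tails).** *Suppose Assumptions 1–3 hold. There are a normalization of $h$ and $\beta>0$ with the following property. For every $\gamma>\alpha$ there is $C$ such that, for $x\in D$, $s\ge0$ and $w\ge0$,*
$$|G_x(s)-h(x)e^{-\alpha s}|\le C\big(h(x)e^{-(\alpha+\beta)s}+e^{-\gamma s}\big),\tag{4}$$
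$$G_x(s)-G_x(s+w)\le C\big(w\,G_x(s)+e^{-\gamma s}\big).\tag{5}$$

We use this normalization from now on. Because $\gamma$ is arbitrary, (4) remains informative where $h$ is very small.

**Theorem 3 (Limiting controller).** *Suppose Assumptions 1–3 hold. Fix $x\in\mathcal N$ and $\lambda>0$. Let $u$ be the input of Algorithm 1 at $x$, and let $M\to\infty$ with $N\ge C_0\log M$.*

1. *If $\lambda>\lambda_c$, then $u\to\mathbb E_x[e^{R/\lambda}u_0]/\mathbb E_x[e^{R/\lambda}]$ in probability.*
2. *If $\lambda<\lambda_c$, then $u$ converges in distribution to*
$$\frac{\sum_{j\ge1}\Gamma_j^{-\lambda_c/\lambda}\,U_j}{\sum_{j\ge1}\Gamma_j^{-\lambda_c/\lambda}}.\tag{6}$$
*Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process. The $U_j$ are i.i.d. with law $\Pi_x$ and independent of these points. The limit has the mean of $\Pi_x$ and covariance $(1-\lambda/\lambda_c)\operatorname{Cov}(\Pi_x)$.*

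**Remark (Interpretation).** Cooling below $\lambda_c$ leaves the mean of the limit unchanged and increases its variance. In this regime the input does not concentrate around any deterministic value. A closed-loop proof therefore cannot rest on closeness to infinite-sample MPPI.

### 3.3 Safety, Average Cost and Practical Recurrence

**Theorem 4 (Horizon-free closed-loop guarantee).** *Suppose Assumptions 1–3 hold. Let $\mathcal K\subset\mathcal N$ be compact and let $\eta\in(0,1)$. There are $C<\infty$ and $\theta<1$ such that the following holds for all*
$$x_0\in\mathcal K,\qquad M\ge2,\qquad N\ge C_0\log M,\qquad\lambda>0,\qquad T,H\in\mathbb N.$$
*With probability at least*
$$1-C\,T\,\big(\lambda+M^{-1+\eta}+\theta^H\big),\tag{7}$$
*the closed loop of Algorithm 1 satisfies $x_t\in\mathcal N\subset\mathbb X$ for all $t\le T$, and*
$$\frac1k\sum_{j=t}^{t+k-1}\ell(x_j,u_j)<c\qquad\text{whenever }k\ge H\text{ and }0\le t\le T-k.$$

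Letting $H\to\infty$ gives the safety statement alone. A mission of length $T$ with risk $p$ is thus covered by $M$ of order $(T/p)^{1/(1-\eta)}$, $\lambda$ of order $p/T$ or smaller, and $H$ of order $\log(T/p)$.

**Corollary 5 (Practical recurrence).** *Suppose Assumptions 1 and 2 hold. Let $0\in\mathbb X$, $g(0)\ne0$, $0\in\operatorname{int}\mathbb U$ and $f(0,0)=0$, and let the linearization at the origin be controllable. Suppose $\ell(0,0)=0$ and $\ell(x,u)\ge\sigma(x)$, with $\sigma$ continuous and positive definite. Let $\mathcal K\subset\mathbb X$ be a compact set of states that can be steered admissibly to $0$.*

*Then, for all $\varepsilon>0$ and $p\in(0,1)$, there are $c$, $T$, $\bar\lambda$ and $\underline M$ such that*
$$\mathbb P\big(x_t\in\mathbb X\text{ for all }t\le T,\text{ and }\|x_t\|\le\varepsilon\text{ for some }t\le T\big)>1-p$$
*for all $x_0\in\mathcal K$, $0<\lambda\le\bar\lambda$, $M\ge\underline M$ and $N\ge C_0\log M$.*

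**Remark (Comparison).** The recurrence property is the one established by Lei, Nešić and Pu (2026). The difference is that $\underline M$ depends on neither $N$ nor $\lambda$, and minimizers need not be unique. In particular, lowering the temperature costs no samples. Their theorem requires less smoothness and no termination, so neither result contains the other.

The lower bounds of Pan et al. (2026) and Beaudin et al. (2026) concern sampling a good sequence of full length. Theorem 4 never requires one. Our constants come from compactness arguments and are not explicit. They may be large in high dimension or for small $c$.

### 3.4 Sharpness

**Proposition 6 (Both terms are needed).** *Each statement below holds for some problem satisfying Assumptions 1–3, some $x_0\in\mathcal N$ and some $\kappa>0$.*

1. *In dimension two: for every sufficiently small $\lambda$, $\liminf\mathbb P(x_1\notin\mathbb X)\ge\kappa\lambda$ as $M\to\infty$ with $N\ge C_0\log M$.*
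2. *In any given dimension $n\ge2$: for every large $M$, the closed loop leaves $\mathbb X$ within two steps with probability at least $\kappa M^{-1-2/(n+1)}$, once $N$ is large enough and $\lambda$ is small enough.*

Hence (7) fails if $\lambda$ is replaced by $o(\lambda)$, or if $M^{-1+\eta}$ is replaced by $M^{-1-\eta}$ for any $\eta>0$.

## 4 Examples

Each example has a single mode, analytic on $\mathbb R^n\times\mathbb R^m$. By analyticity, the rank condition can then be checked at any input sequence, inside $\mathbb U^d$ or not. Assumption 1(a) holds because $g(f(x,\cdot))$ is a nonzero polynomial.

**Example 1 (Inverted pendulum).** Let
$$\omega^+=\omega+\Delta(\sin q+u),\qquad q^+=q+\Delta\omega^+,\qquad|u|\le\bar u.$$
Take $\ell=q^2+\omega^2+u^2$ and $\mathbb X=\{|q|<\bar q,\ |\omega|<\bar\omega\}$ with $\bar q<\pi/2$. Let $g=(q^2-\bar q^2)(\omega^2-\bar\omega^2)$.

Three inputs correspond diffeomorphically to $(q_1,q_2,q_3)$. The final state corresponds to $(q_2,q_3)$, and the cost is coercive in $q_1$. This gives Assumption 1(b) with $d=3$.

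While the trajectories under the constant inputs $\pm\bar u$ both stay in $\overline{\mathbb X}$, their angle gap has second difference at least $2\bar u\Delta^2$. So one of them leaves, which is Assumption 2.

On any cycle, looking at the largest and smallest angles shows that $|\sin q|<\bar u$. For $s\in[0,1]$, the scaled cycle $sq$ needs the input $su+s\sin q-\sin(sq)$. Its modulus is at most $s|u|+(1-s)|\sin q|<\bar u$. Varying $s$ slowly joins the cycle to the origin in both directions. The linearization at the origin is controllable, so Assumption 3 holds for every $c>0$.

**Example 2 (Obstacle).** In $\mathbb R^2$, let $f=x+u$, $\mathbb X=\{1<\|x\|<2\}$ and $\mathbb U=\{\|u\|\le5\}$. Take $g=(\|x\|^2-1)(\|x\|^2-4)$.

**Example 3 (Narrow recovery).** In $\mathbb R^n$ with $n\ge2$, let $f=6\langle x,e_1\rangle^2e_2+u$, $\mathbb X=\{\|x\|<1\}$ and $\mathbb U=\{\|u\|\le2\}$. Take $g=\|x\|^2-1$.

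In Examples 2 and 3, take $\ell=\|u\|^2$, $c=1$ and $\nu$ uniform. For fixed $y_2$ the two-step cost is coercive in $y_1$, so $d=2$ works. One step suffices to leave $\overline{\mathbb X}$. An equilibrium with zero input is a profitable cycle of full rank.

In Example 2, any two safe states are joined in one step. In Example 3, a state with a safe successor can move to the segment $[0,1)e_2$, and from there to any safe state. Thus Assumptions 1–3 hold in both.

## 5 Conclusions

Under Assumptions 1–3, MPPI with terminated rollouts has a closed-loop sample requirement that does not grow with the horizon. A number of samples almost linear in the mission length suffices, even though no sampled plan is safe. The termination penalty bounds the mean cost and sets the effective temperature. The nominal temperature controls the risk of averaging incompatible rollouts. Explicit constants, warm-started priors and model error remain open.

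## References

- A. Beaudin, Y. Sonmez, H. Krasowski and M. Arcak. Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522, 2026.
- A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
- N. Champagnat and D. Villemonais. Exponential convergence to quasi-stationary distribution and Q-process. *Probab. Theory Related Fields* 164, 2016.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
- C. Fiedler and G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
- K. Honda. Model predictive control via probabilistic inference: a tutorial and survey. arXiv:2511.08019, 2026.
- S. Karlin and A. Dembo. Limit distributions of maximal segmental score among Markov-dependent partial sums. *Adv. Appl. Probab.* 24, 1992.
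- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.
- C. Lei, D. Nešić and Y. Pu. Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
- C. Pan, Z. Yi, J. Zhang, Z. Manchester, G. Qu and G. Shi. Hybrid feedback sampling for sample-efficient model predictive control. arXiv:2608.19443, 2026.
- J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25, 1997.
- S. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.
- S. Steinberg. Meromorphic families of compact operators. *Arch. Ration. Mech. Anal.* 31, 1968.
- E. Todorov. Efficient computation of optimal actions. *Proc. Natl. Acad. Sci.* 106, 2009.
- S. Wang, W. Sun, T. Han, Y. Gao and X. Yin. Information-theoretic adaptive cooling for deterministic MPPI via entropy feedback. arXiv:2607.14245, 2026.
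- G. Williams, P. Drews, B. Goldfain, J. Rehg and E. Theodorou. Information-theoretic model predictive control: theory and applications to autonomous driving. *IEEE Trans. Robot.* 34, 2018.
- Y. Yan. A hidden path: stabilising MPPI via warm starts. arXiv:2612.40082, 2027.
- J. Yin, O. So, E. Y. Yu, C. Fan and P. Tsiotras. Safe beyond the horizon: efficient sampling-based MPC with neural control barrier functions. arXiv:2502.15006, 2025.
- H.-J. Yoon and H. Kim. Finite-sample closed-loop stability of model predictive path integral control for linear time-invariant systems. arXiv:2607.04006, 2026a.
- H.-J. Yoon and H. Kim. Stochastic stability of nonlinear MPPI via contraction theory and control Lyapunov functions. arXiv:2607.06945, 2026b.
- H.-J. Yoon, C. Tao, H. Kim, N. Hovakimyan and P. Voulgaris. Sampling complexity of path integral methods for trajectory optimization. *American Control Conference*, 2022.

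# Appendix

## Supporting Theoretical Results

Let $\bar r=\max_{D\times\mathbb U}|r|$. Lemmas 7 and 8 use only Assumptions 1 and 2, and lead to Propositions 1 and 2. Proposition 2 then gives Theorem 3 and a one-step estimate, Lemma 9, from which Theorem 4 follows.

**Lemma 7 (Smoothing).** *There is $a\in(0,1]$ such that the following hold for $x\in D$.*

1. *$\nu\{u:\operatorname{dist}(f(x,u),\partial\mathbb X)\le t\}\le Ct^a$.*
2. *The pair $(y_d,R_d)$ has a Lebesgue density under $\mathbb P_x$.*
3. *For Borel $\varphi$ with $|\varphi|\le1$, the function $F(x,\rho)=\mathbb E_x[\varphi(y_d,\rho+R_d);\tau>d]$ is $a$-Hölder on $D\times\mathbb R$, uniformly in $\varphi$.*
4. *$\sup_{x\in D}\mathbb P_x(\tau>d,\ y_d\in S)\to0$ as $\mathrm{Leb}(S)\to0$.*

*Proof.* Let $\psi$ be analytic near $D\times\mathbb U^j$, with $\psi(x,\cdot)\not\equiv0$ for each $x\in D$. We claim that, for some $a>0$,
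$$\sup_{x\in D}\mathrm{Leb}\{\mathbf u\in\mathbb U^j:|\psi(x,\mathbf u)|\le t\}\le Ct^a.\tag{8}$$
Near each point, either $\psi$ or one of its derivatives along a fixed input direction is bounded away from zero. On an interval where $|\phi^{(i)}|\ge b$ with $i\ge1$, the set $\{|\phi|\le t\}$ has length at most $C_i(t/b)^{1/i}$ (Carbery et al., 1999). Fubini's theorem and compactness give (8). Taking $\psi=g\circ f^j$ proves part 1.

Let $\Phi=(y_d,\rho+R_d)$, and let $\Phi'$ be its derivative in the inputs. For each sequence of $d$ modes, form the analytic function $\det(\Phi'\Phi'^\top)\prod_{k=1}^dg(y_k)$. Let $\Theta(x,\mathbf u)$ be the product of all these functions. By Assumption 1, (8) applies to $\Theta$.

Where $\Theta\ne0$, the states $y_1,\dots,y_d$ avoid $\{g=0\}$. There the true map $\Phi$ is an analytic submersion in $\mathbf u$, and $\mathbf 1_{\{\tau>d\}}$ is locally constant in $(x,\mathbf u)$. This proves part 2.

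For part 3 it suffices to treat smooth compactly supported $\varphi$, because such functions determine the total variation norm. Let $\zeta$ be $0$ on $[0,1]$, $1$ on $[2,\infty)$ and linear in between. For $0<t\le1$ put
$$\chi=\mathbf 1_{\{\tau>d\}}\,\zeta(|\Theta|/t)\prod_{k<d}\zeta\big(\operatorname{dist}(u_k,\partial\mathbb U)/t\big).$$
This function is $C/t$-Lipschitz, and it differs from $\mathbf 1_{\{\tau>d\}}$ with probability at most $Ct^a$.

Let $\pi$ be the density of $\nu^{\otimes d}$ and set $F_t=\int\varphi(\Phi)\chi\pi\,d\mathbf u$. This is a Lipschitz function of $(x,\rho)$. At a point with $g(x)\ne0$, let $\partial$ be a unit directional derivative in $(x,\rho)$, and set $V=\Phi'^\top(\Phi'\Phi'^\top)^{-1}\partial\Phi$. On the support of $\chi$,
$$\partial(\varphi\circ\Phi)=V\cdot\nabla_{\mathbf u}(\varphi\circ\Phi),\qquad\|V\|\le C/t,\qquad\|\nabla_{\mathbf u}V\|\le C/t^2.$$
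Integration by parts in $\mathbf u$ gives $|\partial F_t|\le C/t^2$ almost everywhere. The values of $F$ at two points at distance $\delta\le1$ therefore differ by at most $Ct^a+C\delta/t^2$. Take $t=\delta^{1/3}$ and decrease $a$.

Part 4 follows from parts 2 and 3, using a finite net of $D$. ∎

**Lemma 8 (Large scores require profitable cycles).** *For each $z\ge0$ there is $\epsilon>0$ with the following property. Let $S_0,S_1\subset\mathbb X$ be Borel, with $S_0\cap\mathcal P=\emptyset$ and $\mathrm{Leb}(S_1)\le\epsilon$. Then*
$$\mathbb E_x\big[e^{zR_k};\ y_1,\dots,y_k\in S_0\cup S_1\big]\le C\theta^k,\qquad x\in D,\ k\ge0.$$

*Proof.* It suffices to take $k=bd$ and split the rollout into $b$ blocks of length $d$. Call a block *good* if

- $|\Theta|\ge t$ at its initial state and inputs,
- its inputs are at distance at least $t$ from $\partial\mathbb U$, and
- its final state is not in $S_1$.

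Otherwise call it *bad*. By (8) and Lemma 7, the conditional probability that a block is safe and bad is at most $q$, where $q\to0$ as $t,\epsilon\to0$.

The endpoint map is a submersion near a safe good block, with bounds that depend only on $t$. Hence there is $\delta(t)>0$ such that the block's final state can be reached admissibly in $d$ steps from every state of $D$ within $\delta(t)$ of its initial state. Partition $D$ into $n_t<\infty$ cells of diameter at most $\delta(t)$.

Consider a rollout that stays in $S_0\cup S_1$. It is almost surely admissible. Suppose a good block starts at time $i$, and a later block starts at time $j$ in the same cell. Steering $y_j$ to $y_{i+d}$ closes a cycle through $y_{i+d}\in S_0$. This cycle is not profitable, so $R_j-R_{i+d}\le d\bar r$. Therefore $R_{j+d}-R_i\le3d\bar r$, which also holds when $j=i$.

Now scan the blocks from left to right. At a bad block, advance by one block. At a good block, jump past the last block that starts in the same cell. Each cell causes at most one jump. If $B$ is the number of bad blocks, then
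$$R_{bd}\le d\bar r\,(3n_t+B).$$
By the Cauchy–Schwarz inequality and (2), the expectation in the lemma is at most
$$Ce^{3zd\bar rn_t}\big[(1+qe^{2zd\bar r})\,\theta_0^d\big]^{b/2}.$$
Choose $t$ and $\epsilon$ so that the bracket is less than one. ∎

## Proof of Proposition 1

**(1) Existence.** By Lemma 7, $K_z^d$ maps bounded sets into bounded sets of $a$-Hölder functions, so it is compact. For real $z$,
$$\varrho(z)=\lim_k\Big(\sup_x\mathbb E_x[e^{zR_k};\tau>k]\Big)^{1/k}.$$
Thus $\varrho$ is log-convex, and $\varrho(0)<1$ by (2).

Apply the implicit function theorem to the full-rank cycle of Assumption 3, of length $p$. It gives a ball $O$ around the cycle's initial state and $\epsilon>0$ with the following property. From each $x\in O$, with probability at least $\epsilon$, the next $p$ steps are safe, end in $O$ and earn reward at least $\epsilon$.

So $\varrho(z)^p\ge\epsilon e^{z\epsilon}$ for $z\ge0$. Hence $\alpha$ exists and is unique, and
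$$\varrho(z)\le\varrho(0)^{1-z/\alpha},\qquad0\le z\le\alpha.\tag{9}$$
Write $K=K_\alpha$. By the Krein–Rutman theorem, the positive compact operator $K^d$, which has spectral radius one, fixes some nonzero $h_0\ge0$. Then $\sum_{j<d}K^jh_0$ is fixed by $K$.

**(2) Positivity.** Let $h\ge0$ be *any* nonzero fixed function of $K$. It is $a$-Hölder because $h=K^dh$. By continuity, if $h$ is positive at some safe successor of $x$, then $h(x)>0$.

If $h$ vanished on $\mathcal P$, Lemma 8 with $S_0=\mathbb X\cap\{h>0\}$ would give $h=K^kh\le C\theta^k$, so $h=0$. Thus $h$ is positive somewhere on $\mathcal P$. By Assumption 3 it is then positive on all of $\mathcal N$.

A safe rollout from $\mathbb X\setminus\mathcal N$ almost surely stays in that set. Lemma 8 with $S_0=\mathbb X\setminus\mathcal N$ shows that $h=0$ there.

**(3) A bound on the powers.** Let $S_\delta=\{x\in\mathbb X:h(x)\le\delta\}$. Since $\mathrm{Leb}\{0<h\le\delta\}\to0$ as $\delta\to0$, Lemma 8 shows that for each $z\ge0$ there is $\delta>0$ with
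$$\mathbb E_x[e^{zR_k};\ y_1,\dots,y_k\in S_\delta]\le C\theta^k.\tag{10}$$
Take $z=\alpha$. Split $K^k1$ according to the last index $j\in\{1,\dots,k\}$ with $h(y_j)>\delta$, if there is one. This gives
$$K^k1\le C\theta^k+\sum_{j=1}^k\frac{K^jh}{\delta}\,C\theta^{k-j}\le C(h+\theta^k).\tag{11}$$

**(4) Uniqueness.** By (11), every real fixed function $\varphi$ satisfies $|\varphi|\le Ch$. Let $b$ be the least number with $\varphi\le bh$, and put $h'=bh-\varphi\ge0$. If $h'\ne0$, steps (2) and (3) apply to $h'$ and give $h\le Ch'$. This contradicts the minimality of $b$. So the fixed space is spanned by $h$.

The operator $K$ is power-bounded by (11) and has a compact power. Its eigenvalue $1$ is therefore algebraically simple, and its Cesàro means converge in norm to the spectral projection:
$$\frac1k\sum_{j<k}K^j\varphi\to\mu(\varphi)\,h.\tag{12}$$
Here $\mu$ is a positive linear functional with $\mu K=\mu$ and $\mu(h)=1$.

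**(5) The Bellman equation.** For $Q\ll\Pi_x$, the expression in braces in (3) equals $c+v(x)+\lambda_c\mathrm{KL}(Q\|\Pi_x)$. For other $Q$ it is infinite. ∎

## Proof of Proposition 2

**(1) Continuation of the transform.** Put $b_z(x)=\int e^{zr(x,u)}\mathbf 1_{\{f(x,u)\notin\mathbb X\}}\nu(du)$. For $0\le\operatorname{Re}z<\alpha$,
$$\Lambda_z(x):=\mathbb E_x[e^{zR}]=\sum_{k\ge0}K_z^kb_z(x)=(I-K_z)^{-1}b_z(x).$$
The analytic Fredholm theorem states that if $T_z$ is an entire family of compact operators and $I-T_z$ is invertible at one point, then $(I-T_z)^{-1}$ is meromorphic (Steinberg, 1968). With $T_z=K_z^d$, it shows that $\Lambda_z$ extends meromorphically. Poles can occur only where $1$ is an eigenvalue of $K_z$.

Let $|\varphi|\le1$ and $|\operatorname{Im}z|\ge\pi$. Apply Lemma 7(3) to the function $(y,s)\mapsto e^{zs}\varphi(y)$, cut off to $y\in\mathbb X$ and $|s|\le d\bar r+1$. Compare $\rho=0$ with $\rho=\pi/|\operatorname{Im}z|$. At the second value $|e^{z\rho}-1|\ge1$, so
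$$\|K_z^d\|\le C|\operatorname{Im}z|^{-a}$$
in every vertical strip. Each strip therefore contains finitely many poles, and $\Lambda_z$ is bounded in it away from them.

**(2) The line $\operatorname{Re}z=\alpha$.** Suppose $K_{\alpha+it}\varphi=\varphi$ with $t\ne0$. Then $\varphi$ is continuous, and so is $\psi=K^d|\varphi|-|\varphi|\ge0$.

We have $\psi(x)>0$ whenever $\varphi(x)\ne0$. Otherwise $e^{itR_d}\varphi(y_d)$ would be nonzero with constant argument on an event of positive probability, contrary to Lemma 7(2).

By compactness, $|\varphi|\le\epsilon+C_\epsilon\psi$ for every $\epsilon>0$. As $\mu(\psi)=0$, we get $\mu(|\varphi|)=0$. Since $|\varphi|\le K^j|\varphi|$ for all $j$, (12) gives $\varphi=0$. So the only possible pole on this line is $\alpha$.

The simple eigenvalue $1$ of $K_\alpha$ continues to an analytic eigenvalue $\varsigma(z)$ with an analytic spectral projection (Kato, 1976, Chapter VII). It is real for real $z$ near $\alpha$. The bound $\varsigma(z)\le\varrho(z)$ and (9) give $\varsigma'(\alpha)>0$.

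By (2), $\sum_{j<k}K^jb_\alpha$ is bounded below by a positive constant for large $k$. Hence $\mu(b_\alpha)>0$. Thus $\Lambda_z$ has a simple pole at $\alpha$, with residue $-\mu(b_\alpha)h/\varsigma'(\alpha)$. Rescale $h$ so that this residue is $-\alpha h$.

**(3) Inversion.** For $0<b<\alpha$ and $0<w\le1$, Laplace inversion gives
$$\frac1w\int_s^{s+w}G_x(s')\,ds'=\frac1{2\pi i}\int_{\operatorname{Re}z=b}\frac{\Lambda_z(x)\,e^{-zs}}z\cdot\frac{1-e^{-zw}}{zw}\,dz.$$
Move the contour to a pole-free line with real part at least $2\gamma$. For $s\ge-1$ the result is
$$E_x(s)+O\big(w+e^{-2\gamma s}/w\big),$$
where $-E_x(s)$ is the sum of the residues of $\Lambda_z(x)e^{-zs}/z$ at the poles crossed.

The functions $E_x$ are decaying exponential polynomials with uniformly bounded coefficients. They lie in one finite-dimensional, translation-invariant space. Now $G_x(s)$ lies between the averages of $G_x$ over $[s,s+w]$ and $[s-w,s]$. Taking $w=e^{-\gamma s}$ gives
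$$G_x(s)=E_x(s)+O(e^{-\gamma s}),\qquad s\ge0,\tag{13}$$
uniformly in $x$. Finite dimensionality and translation invariance imply
$$\sup_{[s,s+1]}|E_x'|\le C\sup_{[s,s+1]}|E_x|\le C\big(G_x(s)+e^{-\gamma s}\big).$$
This proves (5) for $w\le1$. The case $w>1$ is trivial.

By step (2), (13) also gives $\beta>0$, independent of $\gamma$, with
$$G_x(s)=h(x)e^{-\alpha s}+O(e^{-(\alpha+2\beta)s}).\tag{14}$$

**(4) Relative error.** Choose $\delta$ so that (10) holds with $z=2\gamma$. Let $\iota\le\tau$ be the first $k\ge1$ with $y_k\notin S_\delta$. Then $\mathbb E_x[e^{2\gamma R_\iota}]\le C$.

Iterating $Kh=h$ up to time $\iota$ gives
$$h(x)=\mathbb E_x[e^{\alpha R_\iota}h(y_\iota);\ \iota<\tau].\tag{15}$$
The remainder vanishes by (2) and (10), since $e^{\alpha R_k}\le1+e^{2\gamma R_k}$. The strong Markov property and Markov's inequality give
$$G_x(s)=\mathbb E_x\big[G_{y_\iota}(s-R_\iota);\ \iota<\tau,\ R_\iota\le s/2\big]+O(e^{-\gamma s}).$$
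On the displayed event $h(y_\iota)>\delta$. So (14) yields
$$G_{y_\iota}(s-R_\iota)=h(y_\iota)\,e^{-\alpha(s-R_\iota)}\big(1+O(e^{-\beta s})\big).$$
Finally, $e^{-\alpha s}\mathbb E_x[e^{\alpha R_\iota};R_\iota>s/2]\le Ce^{-\gamma s}$. Comparing with (15) proves (4). ∎

## Proof of Theorem 3

By Section 2.2, we may take $\omega_i\propto e^{R^{(i)}/\lambda}$. If $\lambda>\lambda_c$, then $\mathbb E_x[e^{R/\lambda}]<\infty$ by (14). The law of large numbers gives part 1.

Let $\lambda<\lambda_c$ and $s_M=\lambda_c\log(Mh(x))$. Condition on the first input and use (14). For Borel $B\subset\mathbb U$ and $b\in\mathbb R$,
$$M\,\mathbb P_x(u_0\in B,\ R>s_M+b)\to e^{-\alpha b}\,\Pi_x(B).$$
The Poisson limit theorem for i.i.d. arrays (Resnick, 1987, Proposition 3.21) applies. It shows that the points $(R^{(i)}-s_M,u_0^{(i)})$ above any fixed level converge in law to the corresponding points $(-\lambda_c\log\Gamma_j,U_j)$.

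Since $G_x(s)\le Ce^{-\alpha s}$ for all real $s$,
$$M\,\mathbb E_x\big[e^{(R-s_M)/\lambda};\ R\le s_M-b\big]\le\frac{C\,e^{-(1/\lambda-\alpha)b}}{h(x)(1-\alpha\lambda)}.$$
This tends to zero as $b\to\infty$, uniformly in $M$, and (6) follows.

The weights in (6) have the Poisson–Dirichlet law with parameters $(\lambda/\lambda_c,0)$. Their squares have expected sum $1-\lambda/\lambda_c$ (Pitman and Yor, 1997). They are independent of the $U_j$, which gives the mean and the covariance. ∎

## Proof of Theorem 4

Put $L=\min\{M^{1-\eta},1/\lambda\}$, so that $1/L\le\lambda+M^{-1+\eta}$. We may assume that $L$ exceeds a constant of our choice, since otherwise (7) is trivial for large $C$. In particular, $M$ is large and $\lambda$ is small.

Consider one step from $x$. Let $R^*$ be the largest score and $u^*$ the first input of that rollout. Write $x^*=f(x,u^*)$. Let $u$ be the applied input and $x^+=f(x,u)$.

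**Lemma 9 (One step).** *Fix $\epsilon\in(0,1)$ and let $L$ be large enough. For each $x\in\mathbb X$ with $h(x)\ge1/L$, there is an event $\mathcal G$ such that:*

1. *$\mathbb P(\mathcal G^c)\le C/(Lh(x))$;*
2. *on $\mathcal G$, we have $\|u-u^*\|\le\epsilon$, $x^+\in\mathbb X$ and $h(x^+)\ge h(x^*)/(1+\epsilon)\ge1/L$;*
3. *$\mathbb P(\mathcal G,\ u^*\in B)\le(1+\epsilon)\,\Pi_x(B)$ for every Borel $B$.*

*Proof.* **(1) The best rollout.** Let $s_0=\eta\log M/(4\alpha)$ and $\gamma=\alpha+12\alpha/\eta$, so that $e^{-(\gamma-\alpha)s_0}=M^{-3}$. By (4), uniformly in $y\in D$ and $s\ge s_0$,
$$G_y(s)=e^{-\alpha s}\big[(1+o(1))\,h(y)+O(M^{-3})\big]\qquad(M\to\infty).\tag{16}$$
Let $\mathcal A=\{R^*>2s_0\}$. Then $MG_x(2s_0)\ge M^{\eta/2}/2$, so $\mathbb P(\mathcal A^c)\le C/M$.

A score above $d\bar r$ requires $\tau>d$. By Lemma 7(2) and the Markov property, the law of $R$ has no atoms there. So the best rollout is almost surely unique on $\mathcal A$.

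Let $S$ be the maximum of $2s_0$ and $M-1$ independent scores. By symmetry, $\mathbb P(\mathcal A)=M\,\mathbb E[G_x(S)]$. Also, with $y=f(x,u')$,
$$\mathbb P(\mathcal A,\ u^*\in du')=M\,\mathbf 1_{\mathbb X}(y)\,\mathbb E\big[G_y(S-r(x,u'))\big]\,\nu(du').$$
Apply (16) to both identities. This gives
$$\mathbb P(\mathcal A,\ u^*\in du')=\mathbf 1_{\mathbb X}(y)\,e^{\alpha r(x,u')}\,\frac{(1+o(1))\,h(y)+O(M^{-3})}{h(x)}\,\nu(du').\tag{17}$$
Let
$$\mathcal B=\mathcal A\cap\big\{h(x^*)\ge2/L,\ \operatorname{dist}(x^*,\partial\mathbb X)\ge L^{-1/a}\big\}.$$
By (17) and Lemma 7(1), $\mathbb P(\mathcal A\setminus\mathcal B)\le C/(Lh(x))$. Equation (17) also gives part 3 for every $\mathcal G\subset\mathcal B$.

**(2) Tolerance for averaging.** On $\mathcal B$, define
$$\vartheta=\epsilon'\min\{1,\ h(x^*),\ \operatorname{dist}(x^*,\partial\mathbb X)\}^{1/a},$$
where $\epsilon'>0$ is a small constant. Let $\mathcal C\subset\mathcal B$ be the event that
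$$\sum_{i\ne*}e^{-(R^*-R^{(i)})/\lambda}\le\vartheta,$$
where the sum omits the best rollout. Let $\mathcal G$ be the part of $\mathcal C$ on which all rollouts terminate by time $N$. We have $\mathbb P(\mathcal C\setminus\mathcal G)\le C/M$.

On $\mathcal G$, $\|u-u^*\|\le\vartheta\operatorname{diam}\mathbb U$. Since $f$ is Lipschitz and $h$ is $a$-Hölder, part 2 holds when $\epsilon'$ is small enough.

**(3) Near ties.** It remains to bound $\mathbb P(\mathcal B\setminus\mathcal C)$. Condition on the index of the best rollout, on $R^*=s>2s_0$ and on $u^*$. These determine $\mathcal B$ and $\vartheta$. The other scores are then independent, with the law of $R$ conditioned on $\{R<s\}$. That event has probability at least $1/2$.

If $\mathcal C$ fails, then $\sum_{i\ne*}\min\{1,e^{-(s-R^{(i)})/\lambda}/\vartheta\}\ge1$. Let $\xi$ be an independent standard exponential variable and put $w=\lambda(\log(1/\vartheta)+\xi)$. Each summand equals the probability, over $\xi$, that $s-R^{(i)}<w$. By Markov's inequality, the conditional failure probability is at most
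$$2M\,\mathbb E_\xi\big[G_x(s-w)-G_x(s)\big].$$

On $\mathcal B$ we have $\lambda\log(1/\vartheta)\le C(\log L)/L\le1$. Therefore $\mathbb P_\xi(w>s_0)\le e^{-(s_0-1)/\lambda}\le M^{-2}$. For $w\le s_0$, (5) and (16) give
$$G_x(s-w)-G_x(s)\le Cwe^{\alpha w}G_x(s)+CM^{-3}.$$
Since $\alpha\lambda\le1/2$, it follows that
$$\mathbb P(\mathcal B\setminus\mathcal C)\le C\lambda\,\mathbb E\big[(1+\log(1/\vartheta))\,MG_x(R^*);\ \mathcal B\big]+C/M.$$

The variable $G_x(R^*)$ is stochastically dominated by the minimum of $M$ independent uniform variables. Hence $\mathbb E[(MG_x(R^*))^2]\le2$. By (17), Lemma 7(1) and the boundedness of $h\log^2h$,
$$\mathbb E\big[(1+\log(1/\vartheta))^2;\ \mathcal B\big]\le C/h(x).$$
The Cauchy–Schwarz inequality now gives $\mathbb P(\mathcal B\setminus\mathcal C)\le C\lambda h(x)^{-1/2}+C/M$. As $h$ is bounded, $\lambda\le1/L$ and $M\ge L$, part 1 follows. ∎

We now construct two Lyapunov functions. By (2) and (11), there are $\theta_1<1$ and $k_1$ with $K_0^{k_1}1\le\theta_1^{k_1}$ and $K_\alpha^{k_1}1\le\theta_1^{k_1}+Ch$. For $z\in\{0,\alpha\}$ put
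$$\varphi_z=\sum_{j<k_1}\theta_1^{-j}K_z^j1\ge1,\qquad W_z=\varphi_z/h.$$
The functions $\varphi_z$ are continuous on $D$ by Lemma 7(1). Telescoping gives
$$K_\alpha\varphi_\alpha\le\theta_1\varphi_\alpha+Ch,\qquad K_0\varphi_0\le\theta_1\varphi_0.$$
When $W_z$ is integrated against $\Pi_x$, the factor $h(f(x,u))$ cancels. Hence
$$\int W_\alpha(f(x,u))\,\Pi_x(du)\le\theta_1W_\alpha(x)+C,$$
$$\int e^{-\alpha r(x,u)}W_0(f(x,u))\,\Pi_x(du)\le\theta_1W_0(x).$$
Fix $\theta\in(\theta_1,1)$ and take $\epsilon$ small in Lemma 9. Parts 2 and 3 of the lemma, and the uniform continuity of $\varphi_z$, $f$ and $r$, give
$$\mathbb E[W_\alpha(x^+);\mathcal G]\le\theta W_\alpha(x)+C,\tag{18}$$
$$\mathbb E[e^{-\alpha r(x,u)}W_0(x^+);\mathcal G]\le\theta W_0(x).\tag{19}$$

Take $L$ so large that $h\ge1/L$ on $\mathcal K$. Let $I_t$ be the indicator that $\mathcal G$ occurs at each of the steps $0,\dots,t-1$. If $I_t=1$, then $x_t\in\mathcal N$ and $h(x_t)\ge1/L$, so Lemma 9 applies again at step $t$.

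Iterating (18) gives $\sup_t\mathbb E[I_t/h(x_t)]\le C$. By Lemma 9(1),
$$\mathbb P(I_T=0)\le\frac CL\sum_{t<T}\mathbb E[I_t/h(x_t)]\le\frac{CT}L.$$

Finally, let $Z_{t,k}=\sum_{j=t}^{t+k-1}r(x_j,u_j)$. Since $W_0$ is bounded below by a positive constant, iterating (19) gives
$$\mathbb P(I_{t+k}=1,\ Z_{t,k}\le0)\le C\,\mathbb E\big[I_{t+k}\,e^{-\alpha Z_{t,k}}\,W_0(x_{t+k})\big]\le C\theta^k\,\mathbb E[I_t/h(x_t)]\le C\theta^k.$$
The mean cost over the window is below $c$ exactly when $Z_{t,k}>0$. Summing over $t<T$ and $k\ge H$ proves (7). ∎

## Proof of Corollary 5

The linearization at the origin is controllable, so the implicit function theorem applies to the $n$-step map. It gives an open neighborhood $O\subset\{\|x\|\le\varepsilon\}$ of the origin whose points can be reached from $0$, and steered to $0$, admissibly.

Choose $c>0$ with $c\le\sigma$ on $\overline{\mathbb X}\setminus O$. Every profitable cycle then meets $O$, so any two states of $\mathcal P$ are joined through the origin. The zero trajectory of length $n$ is a profitable cycle of full rank. Thus Assumption 3 holds and $\mathcal K\subset\mathcal N$.

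Apply Theorem 4 with $\eta=1/2$ and $H=T$. Choose $T$ with $CT\theta^T<p/2$. Then choose $\bar\lambda$ and $\underline M$ with $CT(\bar\lambda+\underline M^{-1/2})<p/2$. A safe window with mean cost below $c$ contains a state of $O$. ∎

## Proof of Proposition 6

**(1)** Use Example 2, where $\mathcal N=\mathbb X$, with any $x_0\in\mathbb X$. Consider the limit (6).

With positive probability, independent of $\lambda$, the points $x_0+U_1$ and $x_0+U_2$ lie within $1/10$ of $\frac32e_1$ and $-\frac32e_1$ respectively. The ratio $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$ and independent of $(\Gamma_j)_{j\ge2}$. So, for a small fixed $\epsilon>0$, the two largest weights are within a factor $e^\epsilon$ with probability $1-e^{-\epsilon\lambda/\lambda_c}$.

Moreover, $\sum_{j\ge3}(\Gamma_2/\Gamma_j)^{\lambda_c/\lambda}\to0$ almost surely as $\lambda\to0$. For small $\lambda$, this sum is below $\epsilon$ with probability at least $1/2$.

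These three events are independent. On their intersection the successor lies in the open unit disc, which is outside $\mathbb X$. The portmanteau theorem gives the claim.

**(2)** Use Example 3 with $x_0=0$. For $x\in\mathbb X$ put $\delta(x)=3-6\langle x,e_1\rangle^2$.

When $\delta(x)>0$ is small, the safe successors of $x$ form a lens near $e_2$. Its volume is of order $\delta(x)^{(n+1)/2}$. Since $f(e_2,\cdot)=f(0,\cdot)$ and $\ell$ does not depend on the state, $h(e_2)=h(0)>0$. By continuity of $h$ and $Kh=h$, the value $h(x)$ is also of order $\delta(x)^{(n+1)/2}$.

For a small fixed $\epsilon>0$, define the open set
$$B_M=\big\{x\in\mathbb X:\ \epsilon<M^{2/(n+1)}\delta(x)<2\epsilon\big\}.$$
Its volume is of order $M^{-2/(n+1)}$. On $B_M$, $h$ is of order $1/M$, and a random input is safe with probability at most $1/(2M)$. By (17),
$$\mathbb P(x^*\in B_M)\ge4\kappa M^{-1-2/(n+1)}$$
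for some $\kappa>0$ and all large $M$. From any state of $B_M$, all $M$ rollouts leave $\overline{\mathbb X}$ at their first step with probability at least $1/2$. Their scores $1-\|u_0^{(i)}\|^2$ are then almost surely distinct.

Fix $M$ and let $N\to\infty$ and $\lambda\to0$. The first applied input converges in probability to $u^*$. At the second step, on the event just described, the applied input converges to the best sampled one, uniformly over $B_M$. By Lemma 7(1), the probability that some sampled successor lies within $t$ of $\partial\mathbb X$ tends to zero with $t$, again uniformly.

Hence the lower limit of the probability of leaving $\mathbb X$ within two steps is at least $2\kappa M^{-1-2/(n+1)}$. ∎
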